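\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\ttr}{\theta_{\mathrm{tr}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf Rate Limits for Recursive Set-Membership Estimation\\ with a Single Quadratic Matrix Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent method for data-driven estimator synthesis encloses the intersection of a prior and one noisy sample by a quadratic matrix inequality (QMI).
We determine how far any enclosure of this kind can get if its output serves as the next prior and each sample is used once.
Consider $p\geq2$ outputs, bounded regressors of dimension $n\geq4$, noise with a bounded density on a Euclidean ball, and a prior with the true parameter in its interior.
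For every causal update rule, the diameter after $k$ samples is almost surely not $o(k^{-1/(p+1)})$.
If the regressors are exciting and the density is bounded away from zero, an explicit rule attains this exponent, while two QMIs attain the optimal rate $1/k$.
Moreover, for $n,p\geq2$, scalar linear constraints inserted one at a time never reduce the diameter of a spectral-norm ball centered at the true parameter.
\end{abstract}

\section{Introduction}
Many data-driven design methods obtain their guarantees from a set that contains every system consistent with the measurements \cite{Waarde2022,Berberich2023,Bisoffi2021}.
For a parameter $\theta\in\mathbb{R}^{p\times n}$, the usual choice is a matrix ellipsoid
\begin{equation}
\cE=\{\theta\mid(\theta-\hat\theta)H(\theta-\hat\theta)^\top\preceq\Gamma\} \label{eq:ell}
\end{equation}
with $H\succ0$ and $\Gamma\succ0$.
This quadratic matrix inequality (QMI) is suited to state-feedback design.
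The equivalent form $(\theta-\hat\theta)^\top\Gamma^{-1}(\theta-\hat\theta)\preceq H^{-1}$ is suited to estimator design \cite{Braendle2024}.

Under instantaneous noise, each sample defines an unbounded set $\Sigma_k$.
Br\"andle and Allg\"ower \cite[Theorem~1]{Braendle2025} enclose the intersection of such a set and a prior by a QMI, and they treat bounds on individual parameters in the same way.
They keep one QMI per sample and combine all of them by the S-Lemma, to which they attribute the remaining conservatism.
Two improvements suggest themselves.
One can replace their enclosure by a tighter one, and one can use the result as the prior for the next sample.
Together, these give a recursion of matrix ellipsoids
\begin{equation}
\cE_k\supseteq\cE_{k-1}\cap\Sigma_k, \label{eq:rec}
\end{equation}
which needs no S-Lemma and keeps the size of the synthesis problem fixed.

For a single output, \eqref{eq:rec} is the classical bounding ellipsoid method \cite{Fogel1982}.
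The earlier result closest to ours is due to Bai and Huang \cite{Bai1999}.
For tight noise bounds, they show that optimal sequential ellipsoids converge to a point, whereas optimal sequential boxes and parallelotopes in general do not.
Convergence of the exact intersection is studied in \cite{Bai1998}, and its rate in \cite{Li2024,Xu2024}.
Outer matrix ellipsoids are computed for intersections in \cite{Bisoffi2021} and for Minkowski sums in \cite{Kaminaga2026}.
We are not aware of a lower bound that covers all update rules in \eqref{eq:rec}.

In this work, we prove such a bound and show that its exponent is exact.
Our main result states that, for $p\geq2$, $n\geq4$, and noise with a bounded density on a ball, no causal recursion \eqref{eq:rec} converges faster than $k^{-1/(p+1)}$.
This holds even if the update rule has unlimited computing power and knows the true parameter.
For $n,p\geq 2$, we also show that cuts by half-spaces or hyperplanes cannot make matrix ellipsoids converge at all, in contrast to the ellipsoid method.
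Both results require that the true parameter is an interior point of the prior.
Under an excitation condition and a lower bound on the density, we then give an explicit recursion with the exponent $1/(p+1)$, and we show that storing a second QMI restores the rate $1/k$.
Finally, we transfer these rates to the guaranteed $\mathcal{H}_\infty$-error in estimating the state of a stable, controllable system from its input.

\emph{Notation}:
We write $|\cdot|$ for the Euclidean norm and set $|u|_Q^2=u^\top Qu$.
The spectral norm is $\|\cdot\|$, and balls and diameters of sets of matrices refer to this norm.
The eigenvalues of a symmetric matrix are $\lambda_1\geq\lambda_2\geq\ldots$, and the sign of zero is $+1$.
The letter $K$ stands for positive constants, which may change from line to line.
They depend only on the dimensions, the prior, and the constants in the assumptions, and in Section~\ref{sec:est} also on the true system.

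\section{Set-membership estimation}
The data are generated by
\begin{equation}
y_k=\ttr x_k+w_k,\qquad |x_k|\leq1,\quad |w_k|\leq1, \label{eq:model}
\end{equation}
with unknown $\ttr\in\mathbb{R}^{p\times n}$, so that
\begin{equation*}
\Sigma_k=\{\theta\mid |y_k-\theta x_k|\leq1\}.
\end{equation*}
A linear change of coordinates brings any bounded regressors and any nondegenerate ellipsoidal noise bound to this form.
We denote the diameter of $\cE_k$ by $d_k$.

\begin{assumption}\label{ass:prior}
The prior $\cE_0$ is a fixed matrix ellipsoid that contains the ball of radius $\rho>0$ around $\ttr$.
\end{assumption}

\subsection{Single Data Point}
We first construct a measure of size that one sample can rarely decrease.
To this end, we describe matrix ellipsoids in terms of $\Delta=\theta-\ttr$.
We call $(Q,R,C)$ \emph{admissible} if $R\succ0$ and $Q\succ C^\top RC$, and we define
\begin{equation*}
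\cS(Q,R,C)=\{\Delta\mid |\Delta z|_Q\leq|z+C\Delta z|_R\ \ \forall z\in\mathbb{R}^n\}.
\end{equation*}
If $\ttr$ is an interior point of \eqref{eq:ell}, then $\cE-\ttr=\cS(Q,R,C)$ for the admissible triple
\begin{equation}
\begin{gathered}
R=H^{-1}-\hat\Delta^\top\Gamma^{-1}\hat\Delta,\qquad C=R^{-1}\hat\Delta^\top\Gamma^{-1},\\
Q=\Gamma^{-1}+C^\top RC,
\end{gathered}\label{eq:triple}
\end{equation}
where $\hat\Delta=\hat\theta-\ttr$.
This follows by expanding both QMIs.
Moreover, for $U\succ0$ and $W\succ0$, the change of coordinates $\Delta\mapsto U^{1/2}\Delta W^{-1/2}$ replaces $(Q,R,C)$ by the admissible triple
\begin{equation}
(U^{-\frac12}QU^{-\frac12},\ W^{-\frac12}RW^{-\frac12},\ W^{\frac12}CU^{-\frac12}). \label{eq:coord}
\end{equation}
All triples below are admissible, and we abbreviate $\cS=\cS(Q,R,C)$ and $\cS'=\cS(Q',R',C')$.

\begin{lemma}\label{lem:chord}
Let $u\neq0$ and $v\neq0$.
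If $\cS'$ contains all multiples of $uv^\top$ that lie in $\cS$, then
\begin{equation}
|u|_{Q'}|v|_{R'^{-1}}\leq|u|_Q|v|_{R^{-1}}. \label{eq:chord}
\end{equation}
Moreover, the diameter $d$ of $\cS$ satisfies
\begin{equation}
d^2\geq4\lambda_1(R)/\lambda_p(Q). \label{eq:diam}
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=|u|_Q|v|_{R^{-1}}$ and $\chi=v^\top Cu$.
Admissibility gives $|\chi|<\ell$.
The minimum of $|z+tCu|_R$ subject to $v^\top z=1$ is $|1+t\chi|/|v|_{R^{-1}}$.
Hence, $tuv^\top\in\cS$ if and only if $|t|\ell\leq|1+t\chi|$, that is, $t\in[-t_-,t_+]$ with $t_\pm=1/(\ell\mp\chi)$.
Now, $2\ell=1/t_++1/t_-$ cannot increase if the interval grows, which shows \eqref{eq:chord}.
Furthermore, $t_++t_-\geq2/\ell$.
Choosing unit eigenvectors $u$ for $\lambda_p(Q)$ and $v$ for $\lambda_1(R)$ gives \eqref{eq:diam}.
\end{proof}

The number $\ell$ is the length of $uv^\top$ at the origin in the Hilbert metric of $\cS$, whose monotonicity under inclusion is classical \cite{Hilbert2014}.
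Our measure of size is
\begin{equation}
V(Q,R)=\frac{(\det R)^{1/n}}{\sqrt{\lambda_1(Q)\lambda_2(Q)}}\leq\frac{d^2}{4}, \label{eq:V}
\end{equation}
where the inequality follows from \eqref{eq:diam}.
The next lemma is the key step.
It shows that a cut of small curvature cannot decrease $V$, even if it passes through the true parameter.

\begin{lemma}\label{lem:key}
Suppose $p\geq2$ and $n\geq4$, and let $e\in\mathbb{R}^n$ and $g\in\mathbb{R}^p$ be unit vectors.
If $\cS'$ contains every $\Delta\in\cS(I,I,C)$ with
\begin{equation}
|\Delta e|^2\leq300\,g^\top\Delta e, \label{eq:cut}
\end{equation}
then $V(Q',R')\geq1$.
\end{lemma}
\begin{proof}
Admissibility means $\|C\|<1$.
A common scaling of $Q'$ and $R'$ changes neither $\cS'$ nor $V$, so we assume $\lambda_1(Q')=1$.
Let $S=R'^{-1}$.
Every $\Delta$ with $\Delta e=0$ satisfies \eqref{eq:cut}.
Hence, \eqref{eq:chord} with an eigenvector $u$ for $\lambda_1(Q')$ yields
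\begin{equation}
v^\top Sv\leq1\quad\text{for all unit vectors }v\perp e. \label{eq:side}
\end{equation}
From now on, let $u$ maximize $u^\top Q'u$ over the unit vectors orthogonal to $g$, and let $\mu$ be the maximum.
The Courant--Fischer theorem gives $\lambda_2(Q')\leq\mu\leq1$.
Since $n\geq4$, we can fix a unit vector $v$ orthogonal to $e$, $Cu$, and $Cg$.
For $\zeta\in\mathbb{R}^n$, we write $\zeta_1=e^\top\zeta$ and $\zeta_2=v^\top\zeta$.

First, we show that for every $\zeta$ with $|\zeta_1\zeta_2|\geq\frac12$, there exists $\Delta\in\cS'$ with
\begin{equation}
\Delta(\zeta-Cu)=u. \label{eq:interp}
\end{equation}
Such a $\zeta$ satisfies $|\zeta|\geq1$ and $1\leq\frac23\zeta_1^2+\frac32\zeta_2^2\leq\frac23|\zeta|^2+\zeta_2^2$.
Because $Cu\perp v$, we obtain
\begin{equation*}
|\zeta^\top Cu|\leq\sqrt{|\zeta|^2-\zeta_2^2}\leq\tfrac12(1+|\zeta|^2-\zeta_2^2)\leq\tfrac56|\zeta|^2.
\end{equation*}
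Thus, $m=|\zeta|^2-\zeta^\top Cu$ lies between $|\zeta|^2/6$ and $2|\zeta|^2$.
We define
\begin{align*}
t&=\frac{1}{6|\zeta|^2}, & s&=\frac{\zeta_1+t\zeta^\top Cg}{m},\\
\eta&=su+tg, & \nu&=e+C\eta-s\zeta.
\end{align*}
The choice of $s$ gives $\zeta^\top\nu=0$.
From $t\leq\frac16$, we get $|s|\leq7/|\zeta|$ and hence
\begin{equation}
|\eta|^2=s^2+t^2\leq294t+t^2\leq300\,g^\top\eta. \label{eq:eta}
\end{equation}
Moreover, $v$ is orthogonal to $e+C\eta$, so that
\begin{equation*}
|\nu|\geq|v^\top\nu|=|s\zeta_2|\geq\frac{|\zeta_1\zeta_2|-t|\zeta|^2}{2|\zeta|^2}\geq t.
\end{equation*}
As $u\perp g$ and $\zeta\perp\nu$, the matrix
\begin{equation*}
\Theta=\frac{u\zeta^\top}{|\zeta|^2}+\frac{t\,g\nu^\top}{|\nu|^2}
\end{equation*}
has the nonzero singular values $1/|\zeta|\leq1$ and $t/|\nu|\leq1$.
It satisfies $\Theta\zeta=u$ and $\Theta(e+C\eta)=\eta$.
Let $\Delta=\Theta(I-C\Theta)^{-1}$.
For $z=(I-C\Theta)\omega$, we have $\Delta z=\Theta\omega$ and $z+C\Delta z=\omega$, which shows $\Delta\in\cS(I,I,C)$.
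The choice $\omega=e+C\eta$ gives $\Delta e=\eta$, so $\Delta\in\cS'$ by \eqref{eq:eta}.
The choice $\omega=\zeta$ gives \eqref{eq:interp}.

Next, we insert $z=\zeta-Cu$ into the definition of $\cS'$.
With $\bar\zeta=(C-C')u$, this yields
\begin{equation*}
|\zeta_1\zeta_2|\geq\tfrac12\implies|\zeta-\bar\zeta|_{R'}^2\geq\mu.
\end{equation*}
By continuity, $|\zeta_1\zeta_2|\leq\frac12$ holds at both points $\zeta=\bar\zeta\pm\omega$ whenever $|\omega|_{R'}^2\leq\mu$.
Averaging gives
\begin{equation*}
|\bar\zeta_1\bar\zeta_2+\omega_1\omega_2|\leq\tfrac12.
\end{equation*}
For these $\omega$, the extreme values of $\omega_1\omega_2$ are $\frac\mu2(e^\top Sv\pm|e|_S|v|_S)$.
They differ by at most one, so $\mu|e|_S|v|_S\leq1$.

Lastly, we complete $e$ and $v$ to an orthonormal basis.
Hadamard's inequality and \eqref{eq:side} give $\det S\leq\mu^{-2}$.
Therefore, $V(Q',R')\geq\mu^{2/n-1/2}\geq1$, since $\mu\leq1$ and $n\geq4$.
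\end{proof}

We can now bound the progress that any enclosure makes with one sample.

\begin{theorem}\label{thm:step}
Suppose $p\geq2$, $n\geq4$, $|x|\leq1$, and $|w|<1$.
Let $d$ be the diameter of $\cS$, and let $q$ be a unit eigenvector of $Q$ for $\lambda_1(Q)$.
If $\cS'$ contains every $\Delta\in\cS$ with $|w-\Delta x|\leq1$, then $V(Q',R')\geq V(Q,R)/\kappa$ with
\begin{equation}
\kappa=\max\left\{1,\ \frac{(150d)^2}{1-(q^\top w)^2}\right\}. \label{eq:kappa}
\end{equation}
\end{theorem}
\begin{proof}
We shrink $\cS$ to $\cS(\tilde Q,R,C)$ with
\begin{equation*}
\tilde Q=\kappa\lambda_1(Q)\,qq^\top+\kappa\lambda_2(Q)\,(I-qq^\top)\succeq Q,
\end{equation*}
and note that $V(\tilde Q,R)=V(Q,R)/\kappa$.
In the coordinates $\bar\Delta=\tilde Q^{1/2}\Delta R^{-1/2}$, this set has a triple $(I,I,\bar C)$, and $\cS'$ has a triple $(\bar Q',\bar R',\bar C')$ given by \eqref{eq:coord}.
Let $M=|x|_R\tilde Q^{-1/2}$, and choose unit vectors $e$ and $g$ with $R^{1/2}x=|x|_Re$ and $Mw=|Mw|g$.
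Then $\Delta x=M\bar\Delta e$.

On the complement of $q$, the matrix $M$ acts as multiplication by $\sigma=\|M\|$.
Hence, $|Mw|\geq\sigma|w_\perp|$ for $w_\perp=(I-qq^\top)w$.
By \eqref{eq:diam}, we have $\sigma^2\leq d^2/(4\kappa)$, so that
\begin{equation}
(300\sigma)^2\leq1-(q^\top w)^2=1-|w|^2+|w_\perp|^2. \label{eq:slack}
\end{equation}
Suppose that $\bar\Delta$ satisfies \eqref{eq:cut}.
Then $t=g^\top\bar\Delta e\in[0,300]$ and
\begin{equation*}
|w-\Delta x|^2\leq|w|^2+2\sigma t\,(150\sigma-|w_\perp|).
\end{equation*}
If $|w_\perp|\geq150\sigma$, this is at most $|w|^2<1$.
Otherwise, it is at most
\begin{equation*}
|w|^2+(300\sigma)^2-600\sigma|w_\perp|\leq|w|^2+(300\sigma)^2-|w_\perp|^2,
\end{equation*}
which is at most one by \eqref{eq:slack}.
Thus, Lemma~\ref{lem:key} applies and gives $V(\bar Q',\bar R')\geq1$.

The product of the two largest singular values is submultiplicative \cite[Theorem~3.3.4]{Horn1991}.
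Applied to $Q'=\tilde Q^{1/2}\bar Q'\tilde Q^{1/2}$, together with $\det R'=\det\bar R'\det R$, this yields $V(Q',R')\geq V(\bar Q',\bar R')V(\tilde Q,R)$.
\end{proof}

Theorem~\ref{thm:step} explains the exponent $p+1$.
Noise within distance $d$ of the unit sphere may cut the current set, and this occurs with a probability of order $d$.
However, $V$ can only decrease if the noise falls into one of two caps around $\pm q$, where $q$ is fixed before the sample arrives.
These caps have a width of order $d$ in $p-1$ directions and a depth of order $d^2$.
The numerical constants are not optimized.

\subsection{Prior Knowledge}
In \cite[Section~II-B]{Braendle2025}, structural knowledge is handled like an additional sample.
Typical examples are ranges for an entry or for a sum of entries.
Every valid constraint $\underline g\leq\mathrm{tr}(G^\top\theta)\leq\bar g$ is satisfied on a whole hyperplane through $\ttr$.
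We show that a single QMI cannot accumulate such knowledge, even if it is exact.

\begin{theorem}\label{thm:flat}
Suppose $n,p\geq2$ and Assumption~\ref{ass:prior} holds.
Let $\mathcal{H}_1,\mathcal{H}_2,\ldots$ be hyperplanes in $\mathbb{R}^{p\times n}$ through $\ttr$.
If the matrix ellipsoids $\cE_k$ satisfy $\cE_k\supseteq\cE_{k-1}\cap\mathcal{H}_k$, then $d_k\geq2\rho$ for all $k$.
\end{theorem}
\begin{proof}
We may assume that $\cE_0$ is the ball from Assumption~\ref{ass:prior}.
First, we show that $\ttr$ remains an interior point.
If $\|\Theta\|=1$ and $\|\Theta\pm\Delta\|\leq1$, the parallelogram law implies $\Delta v=0$ for a leading right singular vector $v$ of $\Theta$.
Hence, the segments in a matrix ellipsoid that are centered at a given boundary point lie in an affine subspace of codimension $p\geq2$.
By induction, $\cE_k$ contains a neighborhood of $\ttr$ in $\mathcal{H}_k$, so $\ttr$ is not a boundary point.

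Next, we show that $(\det R)^{1/n}/(\det Q)^{1/p}$ does not decrease from one triple $(Q,R,C)$ to the next triple $(Q',R',C')$.
By \eqref{eq:coord}, we may assume $Q=I$ and $R=I$.
Write the hyperplane as $\mathrm{tr}(G^\top\Delta)=0$, and let $u_1,\ldots,u_p$ and $v_1,\ldots,v_n$ be the orthonormal bases of a singular value decomposition of $G$.
For $i\neq j$, the matrix $u_iv_j^\top$ lies in the hyperplane.
With $q_i=u_i^\top Q'u_i$ and $s_j=v_j^\top R'^{-1}v_j$, Lemma~\ref{lem:chord} gives $q_is_j\leq1$ for $i\neq j$.
Let $q_i,q_{i'}$ and $s_j,s_{j'}$ be the two largest numbers of each kind.
After exchanging $j$ and $j'$ if necessary, we have $i\neq j$ and $i'\neq j'$.
By Hadamard's inequality,
\begin{equation*}
\frac{(\det Q')^{1/p}}{(\det R')^{1/n}}\leq\sqrt{q_iq_{i'}}\sqrt{s_js_{j'}}\leq1.
\end{equation*}
Thus, $(\det R)^{1/n}/(\det Q)^{1/p}$ never falls below its initial value $\rho^2$, and \eqref{eq:diam} concludes the proof.
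\end{proof}

For $p=1$, suitable half-space cuts shrink an ellipsoid to a point.
With two rows and two columns, this is already impossible.
A convergent recursion \eqref{eq:rec} must therefore use more of a sample than one half-space.

\subsection{Multiple Data Points}
To obtain rates, we need a stochastic model.

\begin{assumption}\label{ass:noise}
There is a filtration $(\cF_k)$ such that $x_k$ is $\cF_{k-1}$-measurable and $w_k$ is $\cF_k$-measurable.
Given $\cF_{k-1}$, the noise $w_k$ has a density that is at most $\bar f$.
\end{assumption}

We call a recursion \emph{causal} if the parameters of $\cE_k$ are $\cF_k$-measurable.
The update rule may thus depend on all past data and on $\ttr$.
Only the inclusion \eqref{eq:rec} restricts it.

\begin{theorem}\label{thm:lower}
Suppose $p\geq2$, $n\geq4$, and Assumptions~\ref{ass:prior} and \ref{ass:noise} hold.
Let $c=\frac{p+1}{2(p-1)}300^{p+1}\bar f$ and $\alpha\in(0,1)$.
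For every causal recursion \eqref{eq:rec}, with probability at least $1-\alpha$,
\begin{equation}
\sum_{k=0}^{N-1}d_k^{p+1}\geq\frac1c\ln\left(1+c\,(2\rho\sqrt\alpha)^{p+1}N\right)\quad\forall N\geq1. \label{eq:lower}
\end{equation}
In particular, almost surely,
\begin{equation}
\limsup_{k\to\infty}\ k^{1/(p+1)}d_k\geq c^{-1/(p+1)}. \label{eq:limsup}
\end{equation}
\end{theorem}
\begin{proof}
Replacing $\cE_0$ by the ball from Assumption~\ref{ass:prior} preserves \eqref{eq:rec} and does not increase $d_0$.
Almost surely, $|w_k|<1$ for all $k$, so $\ttr$ is an interior point of every $\cE_k$.
Let $V_k$ be the value of \eqref{eq:V} for the triple \eqref{eq:triple} of $\cE_k$.
Then $V_0=\rho^2$, and Theorem~\ref{thm:step} gives $V_k\geq V_{k-1}/\kappa_k$.
Here, $\kappa_k$ is given by \eqref{eq:kappa} with $d=d_{k-1}$, $w=w_k$, and an $\cF_{k-1}$-measurable choice of $q$.

If $|w|\leq1$ and $1-(q^\top w)^2<r^2$, then $|w_\perp|<r$ and $1-|q^\top w|<r^2$.
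The set of these $w$ has volume at most $2^pr^{p+1}$.
For $s\geq1$, it follows that
\begin{equation*}
\mathbb{P}(\kappa_k>s\mid\cF_{k-1})\leq2^p\bar f\,(150d_{k-1})^{p+1}s^{-(p+1)/2}.
\end{equation*}
Integrating over $s$ and setting $c_1=2c/(p+1)$, we get
\begin{equation*}
\mathbb{E}[\kappa_k\mid\cF_{k-1}]\leq1+c_1d_{k-1}^{p+1}\leq\exp(c_1d_{k-1}^{p+1}).
\end{equation*}
Let $D_k=\sum_{j<k}d_j^{p+1}$.
Then $Z_k=\rho^2V_k^{-1}\exp(-c_1D_k)$ is a nonnegative supermartingale with $Z_0=1$.
By Ville's maximal inequality, $\sup_kZ_k\leq1/\alpha$ with probability at least $1-\alpha$.
On this event, \eqref{eq:V} gives $d_k^2\geq4\alpha\rho^2\exp(-c_1D_k)$, and hence
\begin{equation*}
\mathrm{e}^{cD_{k+1}}-\mathrm{e}^{cD_k}\geq c\,d_k^{p+1}\mathrm{e}^{cD_k}\geq c\,(2\rho\sqrt\alpha)^{p+1}.
\end{equation*}
Summing over $k$ proves \eqref{eq:lower}.
As $\alpha$ is arbitrary, $\liminf D_N/\ln N\geq1/c$ almost surely.
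This excludes $\limsup k\,d_k^{p+1}<1/c$.
\end{proof}

Theorem~\ref{thm:lower} bounds the rate that can be sustained over time.
It does not exclude a smaller diameter at isolated times, nor does it cover methods that revisit old samples.

Next, we construct a recursion that matches \eqref{eq:lower}.
For this, the data must be informative.

\begin{assumption}\label{ass:exc}
The density in Assumption~\ref{ass:noise} is at least $\underline f>0$ on the unit ball.
Moreover, there are $L\in\mathbb{N}$ and a known $\beta\in(0,1]$ such that, for all $k$ and all $\cF_k$-measurable unit vectors $v$,
\begin{equation*}
\mathbb{P}\Big(\max_{1\leq l\leq L}|v^\top x_{k+l}|\geq\beta\ \Big|\ \cF_k\Big)\geq\beta.
\end{equation*}
\end{assumption}

The second part is a variant of the small-ball condition in \cite{Simchowitz2018}.
Our update has the weighted least-squares form of \cite{Fogel1982}.
It runs the shallow-cut ellipsoid method \cite{GLS1988} on the first row of $\theta$, and it uses the curvature of the noise ball to control the other rows.

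We split vectors in $\mathbb{R}^p$ as $r=(r_\parallel,r_\perp)$, where $r_\parallel$ is the first entry.
Let $\epsilon=1/(8n)$ and $\varphi=(1+\epsilon)^{-1/n}$, and scale \eqref{eq:ell} such that $\det H=1$.
For a new sample $(x,y)$, we compute
\begin{equation*}
a=\sqrt{\Gamma_{11}},\quad h=|x|_{H^{-1}},\quad r=y-\hat\theta x,\quad s=\mathrm{sign}\,r_\parallel.
\end{equation*}
The sample is \emph{accepted} if $h\geq\beta$ and $|r_\parallel|\geq1-\epsilon ah$.
Other samples leave $\cE$ unchanged.
For an accepted sample, we set
\begin{equation*}
\tilde r=(sah,\,r_\perp),\qquad\tilde\Gamma=(1+\epsilon)^2\,\mathrm{diag}(a^2h^2,\,2ahI)
\end{equation*}
and update
\begin{equation}
\begin{aligned}
\hat\theta^+&=\hat\theta+\tfrac{\epsilon}{(1+\epsilon)h^2}\,\tilde rx^\top H^{-1},\\
H^+&=\varphi\left(H+\tfrac{\epsilon}{h^2}xx^\top\right),\\
\Gamma^+&=\varphi\left(\Gamma+\tfrac{\epsilon}{h^2}\tilde\Gamma-\tfrac{\epsilon}{(1+\epsilon)h^2}\tilde r\tilde r^\top\right).
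\end{aligned}\label{eq:update}
\end{equation}
Let $T_\delta$ be the smallest $k$ such that $d_j\leq\delta$ for all $j\geq k$.

\begin{theorem}\label{thm:upper}
Suppose $p\geq2$ and Assumptions~\ref{ass:prior}--\ref{ass:exc} hold.
Then \eqref{eq:update} defines a causal recursion \eqref{eq:rec}, and for all $\delta\in(0,1]$ and $N\geq2$,
\begin{equation*}
\mathbb{E}[T_\delta]\leq K\delta^{-(p+1)},\qquad\mathbb{E}\sum_{k=0}^{N-1}d_k^{p+1}\leq K\ln N.
\end{equation*}
\end{theorem}
\begin{proof}
First, we verify \eqref{eq:rec}.
Let $\theta\in\cE$ be consistent with an accepted sample, and set $\eta=(\theta-\hat\theta)x$ and $t=s\eta_\parallel/(ah)$.
From $\theta\in\cE$, we get $t\leq1$.
From $|r-\eta|\leq1$ and $1-b^2\leq2(1-b)$ for real $b$, we get
\begin{equation*}
|r_\perp-\eta_\perp|^2\leq1-(|r_\parallel|-aht)^2\leq2ah(t+\epsilon).
\end{equation*}
Hence, $t\in[-\epsilon,1]$.
On this interval, $(t-1)^2+t+\epsilon\leq(1+\epsilon)^2$, so that $(\eta-\tilde r)^\top\tilde\Gamma^{-1}(\eta-\tilde r)\leq1$.
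Equivalently,
\begin{equation}
(\eta-\tilde r)(\eta-\tilde r)^\top\preceq\tilde\Gamma. \label{eq:sur}
\end{equation}
We add $\epsilon/h^2$ times \eqref{eq:sur} to the QMI in \eqref{eq:ell}, complete the square, and multiply by $\varphi$.
This gives \eqref{eq:ell} with the parameters \eqref{eq:update}.
Almost surely, the new set contains a neighborhood of $\ttr$, so $\Gamma^+\succ0$.

Next, we bound the diameter.
The update yields $\det H^+=1$ and $\mathrm{tr}\,H^+\leq\varphi(\mathrm{tr}\,H+\epsilon/\beta^2)$.
Thus, $H$ and $H^{-1}$ remain bounded.
Furthermore, $a^+=\psi a$, where
\begin{equation*}
\psi^2=\varphi\left(1+\epsilon(1+\epsilon)^2-\tfrac{\epsilon}{1+\epsilon}\right).
\end{equation*}
The bracket exceeds one and is at most $1+4\epsilon^2=1+\frac{\epsilon}{2n}<1/\varphi$.
Hence, $\varphi<\psi<1$.
Since $a$ decreases and $h\geq\beta$, we also have $\mathrm{tr}\,\Gamma^+\leq\varphi\,\mathrm{tr}\,\Gamma+Ka$.
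Dividing by $a^+$ shows that $\mathrm{tr}\,\Gamma/a$ remains bounded.
After $j$ accepted samples, we therefore have $a=a_j=\psi^ja_0$, and the diameter is
\begin{equation}
2\sqrt{\|\Gamma\|\|H^{-1}\|}\leq K\sqrt{a_j}. \label{eq:size}
\end{equation}

Lastly, we bound the waiting time for the next accepted sample.
As $\det H=1$, there is a unit vector $v$ with $|x|_{H^{-1}}\geq|v^\top x|$ for all $x$.
Suppose that each sample with $h\geq\beta$ is accepted with conditional probability at least $\pi$.
By Assumption~\ref{ass:exc}, each block of $L$ samples then contains an acceptance with conditional probability at least $\beta\pi$.
Consequently,
\begin{equation}
\mathbb{E}[\text{waiting time}]\leq L/(\beta\pi). \label{eq:wait}
\end{equation}
Now, $r=w+(\ttr-\hat\theta)x$, and the second term is determined before $w$ is drawn.
If $s_0$ is the sign of its first entry, then $h\geq\beta$ and $s_0w_\parallel\geq1-\epsilon a_j\beta$ imply acceptance.
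This cap of the unit ball has volume at least $a_j^{(p+1)/2}/K$, so the expected waiting time is at most $Ka_j^{-(p+1)/2}$.
Summing this geometric sequence and using \eqref{eq:size} gives the first claim.
For the second claim, each $j$ contributes at most $K$ to the expected sum.
At most $K\ln N$ indices satisfy $a_j^{(p+1)/2}>1/N$, and the remaining ones contribute at most $K/N$ per sample.
\end{proof}

For $p\geq2$ and $n\geq4$, the best possible growth of $\sum_{k<N}d_k^{p+1}$ is therefore of order $\ln N$.
In this measure, no update rule improves on \eqref{eq:update} by more than a constant factor.

\subsection{Comparison with Two QMIs}
We now show that the slow rate is caused by keeping only one QMI.
We allow a second QMI set $\cG_k$, which constrains one row of $\theta$, and replace \eqref{eq:rec} by
\begin{equation}
\cE_k\cap\cG_k\supseteq\cE_{k-1}\cap\cG_{k-1}\cap\Sigma_k \label{eq:rec2}
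\end{equation}
with $\cG_0=\mathbb{R}^{p\times n}$.
As before, $T_\delta$ refers to the diameter of $\cE_k$.

\begin{theorem}\label{thm:two}
Suppose $p\geq2$ and Assumptions~\ref{ass:prior}--\ref{ass:exc} hold.
There is a causal recursion \eqref{eq:rec2}, computable from the data, with $\mathbb{E}[T_\delta]\leq K/\delta$ for $\delta\in(0,1]$.
Conversely, any sets $\cE_k\supseteq\cE_0\cap\Sigma_1\cap\dots\cap\Sigma_k$ satisfy $\mathbb{E}[T_\delta]\geq1/(K\delta)$ for $\delta\in(0,\rho]$.
\end{theorem}
\begin{proof}
We first replace $\cE_0$ by an enclosing ball.
It suffices to pass from a ball $\|\theta-\bar\theta\|\leq b$ to a ball of radius $b/2$ within $K/b$ expected samples, while the diameter stays below $Kb$.
Let $\bar b=\sqrt{p+1}\,b$ and $\underline b=b/(2\sqrt{p+1})$.
For $i=1,\ldots,p$, we use $\cG$ to establish a bound $|\theta_i-\vartheta_i|\leq\underline b$ on the row $\theta_i$, and we add this bound to the QMI of $\cE$.
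After $i$ rows, $\cE$ is the matrix ellipsoid
\begin{equation*}
\frac{(\theta-\bar\theta)^\top(\theta-\bar\theta)}{b^2}+\sum_{l=1}^i\frac{(\theta_l-\vartheta_l)^\top(\theta_l-\vartheta_l)}{\underline b^2}\preceq(i+1)I.
\end{equation*}
It lies in the ball of radius $\bar b$ around $\bar\theta$.
For $i=p$, it also lies in the ball of radius $b/2$ around the matrix with rows $\vartheta_l$, which becomes the next $\cE$.

To treat row $i$, let $\parallel$ refer to the $i$-th entry and $\perp$ to the others.
We set
\begin{equation*}
\cG=\{\theta\mid(\theta_i-\vartheta)^\top(\theta_i-\vartheta)\preceq a^2H^{-1}\},
\end{equation*}
starting from $\vartheta=\bar\theta_i$, $H=I$, and $a=\bar b$, so that $\cG\supseteq\cE$.
A sample is accepted if $h\geq\beta$ and, for one sign $s$,
\begin{equation}
s(\theta_i-\vartheta)x\geq-\epsilon ah\qquad\forall\theta\in\cE\cap\Sigma_k. \label{eq:acc}
\end{equation}
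This is decided by two semidefinite programs.
On $\cE\cap\cG\cap\Sigma_k$, we then have $s(\theta_i-\vartheta)x/(ah)\in[-\epsilon,1]$, which gives \eqref{eq:sur} for this row.
Hence, we may update $(\vartheta,H,a^2)$ by the one-row version of \eqref{eq:update}.
As before, $H^{-1}$ remains bounded and $a^+=\psi a$.
Thus, the bound $|\theta_i-\vartheta|\leq\underline b$ holds after $J$ acceptances, where $J$ is independent of $b$.
Until then, $a\geq\psi^J\bar b$.

To bound the waiting time, let $s$ be the sign of $(\theta_{\mathrm{tr},i}-\vartheta)x$, let $h\geq\beta$, and suppose
\begin{equation}
sw_\parallel\geq\frac12,\qquad1-|w|^2\leq\frac{\epsilon a\beta}{2},\qquad|w_\perp|\leq\frac{\epsilon a\beta}{8\bar b}. \label{eq:shell}
\end{equation}
For $\theta\in\cE\cap\Sigma_k$, the vector $\eta=(\theta-\ttr)x$ satisfies $|\eta|\leq2\bar b$ and $|w-\eta|\leq1$.
Therefore,
\begin{equation*}
2w_\parallel\eta_\parallel\geq|w|^2-1-4\bar b|w_\perp|\geq-\epsilon a\beta.
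\end{equation*}
This implies $s\eta_\parallel\geq-\epsilon a\beta$ and hence \eqref{eq:acc}.
Since $a/\bar b\geq\psi^J$, the set \eqref{eq:shell} contains a piece of a spherical shell with fixed opening angle and thickness $b/K$.
By \eqref{eq:wait}, the $pJ$ acceptances take at most $K/b$ expected samples.

For the converse, note that $|w_k|\leq1-\delta$ for all $k\leq N$ with probability at least $1-KN\delta$.
In this case, $\cE_N$ contains the ball of radius $\delta$ around $\ttr$, so $T_\delta\geq N+1$.
We choose $N=\lfloor1/(2K\delta)\rfloor$.
\end{proof}

Thus, two QMIs already converge at the same order as the exact intersection of all samples.

\section{Estimator Synthesis}\label{sec:est}
To see the effect on performance guarantees, we consider a special case of the problem in \cite[Section~III]{Braendle2025}.
The state $\xi_k\in\mathbb{R}^{n_x}$ of
\begin{equation*}
\xi_{k+1}=A\xi_k+B_{\mathrm p}w_{\mathrm p,k}
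\end{equation*}
is to be estimated from the measured input $w_{\mathrm p,k}\in\mathbb{R}^{m_{\mathrm p}}$.
The matrix $\theta=[A\ \ B_{\mathrm p}]$ is learned from an experiment with state measurements and additive noise.
This is \eqref{eq:model} with $p=n_x$ and $n=n_x+m_{\mathrm p}$, after scaling the regressors, which we assume to be bounded.
With $G_\theta(z)=(zI-A)^{-1}B_{\mathrm p}$, the best guarantee that a set $\cE$ permits is
\begin{equation*}
\gamma(\cE)=\inf_{G_{\mathrm E}}\ \sup_{\theta\in\cE}\|G_\theta-G_{\mathrm E}\|_{\mathcal{H}_\infty}.
\end{equation*}
Here, $G_{\mathrm E}$ ranges over all stable linear time-invariant estimators, and $\gamma(\cE)=\infty$ if $\cE$ contains an unstable $A$.
No synthesis based on $\cE$ can certify a smaller bound, and $\gamma(\{\ttr\})=0$ if $A_{\mathrm{tr}}$ is stable.

\begin{corollary}\label{cor:est}
Suppose $n_x\geq2$, $n_x+m_{\mathrm p}\geq4$, $A_{\mathrm{tr}}$ is Schur stable, $(A_{\mathrm{tr}},B_{\mathrm{p,tr}})$ is controllable, and Assumptions~\ref{ass:prior}--\ref{ass:exc} hold.
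Then every causal recursion \eqref{eq:rec} satisfies
\begin{equation*}
\limsup_{k\to\infty}\ k^{1/(n_x+1)}\gamma(\cE_k)>0\quad\text{almost surely}.
\end{equation*}
For $\delta\in(0,1]$, the expected time from which on $\gamma(\cE_k)\leq\delta$ holds is at most $K\delta^{-(n_x+1)}$ for the recursion of Theorem~\ref{thm:upper}, and at most $K/\delta$ for that of Theorem~\ref{thm:two}.
\end{corollary}
\begin{proof}
With $\Delta=\theta-\ttr$, we have
\begin{equation*}
(zI-A)(G_\theta-G_{\ttr})=\Delta\begin{bmatrix}G_{\ttr}\\ I\end{bmatrix}.
\end{equation*}
By controllability, the right-hand side vanishes only for $\Delta=0$, so its $\mathcal{H}_\infty$-norm is a norm in $\Delta$.
For some $\delta_0>0$ and all $\|\Delta\|\leq\delta_0$, the matrix $A$ is stable, and $zI-A$ and its inverse are uniformly bounded on the unit circle.
For these $\Delta$, we get
\begin{equation*}
\|\Delta\|/K\leq\|G_\theta-G_{\ttr}\|_{\mathcal{H}_\infty}\leq K\|\Delta\|.
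\end{equation*}
A compact convex set $\cE\ni\ttr$ of diameter $d$ contains a point with $\|\Delta\|=\min\{d/2,\delta_0\}$.
The triangle inequality yields $\gamma(\cE)\geq\min\{d,\delta_0\}/K$.
If $d\leq\delta_0$, the estimator $G_{\mathrm E}=G_{\hat\theta}$ shows $\gamma(\cE)\leq Kd$.
Now, Theorems~\ref{thm:lower}--\ref{thm:two} give the claims.
\end{proof}

\section{Example}
We apply the results to the state equation of the first example in \cite{Braendle2025},
\begin{equation*}
A_{\mathrm{tr}}=\begin{bmatrix}0.7&0\\0.3&0.7\end{bmatrix},\qquad B_{\mathrm{p,tr}}=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\end{equation*}
with the measurement of Section~\ref{sec:est}.
This system is stable and controllable, with $p=2$ and $n=4$.
We take a ball around $\ttr$ as the prior.

The structural knowledge used in \cite{Braendle2025} concerns single entries, a row sum, and a column sum.
By Theorem~\ref{thm:flat}, inserting these constraints one at a time into a single QMI never reduces the diameter.
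The same is true for the exact values of all eight entries, in any order and with any number of repetitions.

Next, let the inputs and the noise be independent and uniformly distributed on a box and a ball, respectively.
The regressors are then bounded, and $x_{k+2}$ has a bounded density given $\cF_k$, so Assumption~\ref{ass:exc} holds with $L=2$.
By Corollary~\ref{cor:est}, the best sustainable rate of the guaranteed error with one QMI is $k^{-1/3}$, while two QMIs achieve $k^{-1}$.
For a system with nine states that satisfies the same assumptions, the rates are $k^{-1/10}$ and $k^{-1}$.

\section{Conclusion}
We determined how far the enclosure of a prior and a sample by one QMI can be improved through better updates and recursive use.
For $p\geq2$, $n\geq4$, exciting regressors, and a noise density that is bounded above and below on a ball, the best exponent is $1/(p+1)$.
A second QMI removes this dependence on the dimension.
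Our proof of the lower bound needs $n\geq4$, and the exact exponent for $n\in\{2,3\}$ remains open, as does the best accuracy at a single time known in advance.

\end{document}
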